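# Supporting Self-Suspending Hard Real-time Tasks with Constant Utilization Loss above a Critical Period

Claude

*Autonomous unpublished manuscript*

## Abstract

A write-only task computes, suspends for I/O, and computes again. Existing utilization tests for such tasks with hard deadlines lose capacity at least linearly in the number $m$ of processors. We show that a threshold decides whether this loss is necessary. Each task has a *critical period* $T_i^*$, determined by its phase lengths. If every period is at least $(1+\gamma)T_i^*$, a deterministic online scheduler meets all deadlines whenever $U_{sum}\le m-\kappa U_{max}$, where $\kappa$ depends only on $\gamma>0$. A loss of order $U_{max}$ is unavoidable. If a task's period is below its critical period, copies of that task force a loss of $\Omega(m)$ on every scheduler. We extend the threshold to tasks with several suspensions, with a constant that may depend on their phase ratios. We also give an additive test for contended, preemptive I/O devices.

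The results assume sporadic tasks with implicit deadlines and integer release times, known phase sequences, and free preemption and migration at arbitrary instants. The constants are large, so the results are asymptotic.

## 1. Introduction

A real-time job that waits for an I/O device needs no processor while it waits. In principle, other jobs can use that time. Under hard real-time (HRT) constraints this is difficult to guarantee, because many jobs may suspend together and later resume together.

Treating suspension as computation loses $\Omega(n)$ utilization for $n$ suspending tasks. Tong and Liu [1] reduced the loss to $O(m)$ for write-only tasks under global EDF (GEDF). We ask whether any scheduler can also remove the dependence on $m$, and for which tasks.

Consider tasks that compute for 1 time unit, write for 3, and compute for 1, with period 10. Utilization alone allows $5m$ of them. The test of [1] accepts $m+1$, and GEDF itself fails with $4m+1$. We show that $5m-O(1)$ can be scheduled, even if each task is rescaled in time by its own arbitrary factor. If the write takes 5 units instead of 3, no scheduler can handle more than $4m$ identical tasks.

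**Overview.** Scheduling suspending tasks is intractable in general [2]; see [3] for a survey. Liu and Anderson gave an $O(m)$ analysis for soft real-time tasks [4] and global HRT tests [5]. The closest work is [1], whose per-task condition reappears in our threshold. Another line of work confines each phase to a fixed window of its job [6, 7], most recently on platforms with a shared accelerator [8]. Sec. 5 shows that both fixed windows and fixed job priorities lose $\Omega(m)$ on systems where our loss is constant. We know of no earlier HRT bound with loss sublinear in $m$ for sporadic tasks that suspend for a constant fraction of their periods in a fixed phase order.

Suspending tasks with a common release time and deadline are studied in [9]. For job shops with a single makespan, fluid relaxations and vector balancing give additive guarantees [10, 11, 12], and random delays spread load over time [13]. We use these ideas, together with iterated rounding [14, 15] and two shifted dyadic grids [16]. Applied directly, they need a separate reserve of capacity for each time scale present in the system. Our main technical step, Lemma 2, lets arbitrarily many time scales share one reserve online.

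**Contributions.** Let a write-only task have computing phases $C_{i,1},C_{i,2}$ with sum $C_i$, and an uncontended write of length $W_i$. Put $\delta_i=W_i/\min\{C_{i,1},C_{i,2}\}$. We define a critical period $T_i^*$ that satisfies
$$C_i(1+\delta_i)\le T_i^*\le C_i(1+\lceil\delta_i\rceil).$$
With free preemption and migration, in the model of Sec. 2, we prove the following.

1. If $T_i\ge(1+\gamma)T_i^*$ for all $i$, the total utilization loss is at most $\kappa(\gamma)U_{max}$. It does not depend on $m$, on $n$, or on the ratios between periods (Theorem 2).
2. Below the critical period the loss is $\Omega(m)$, even offline. Above it, the order $U_{max}$ cannot be improved (Theorem 3).
3. The same threshold behavior holds for any number of suspensions, with a constant that may also depend on the phase ratios (Theorem 4).
4. For tasks with a bounded number of phases that contend for preemptive I/O devices, there is an additive test whose per-task charges are optimal up to a factor $1+\gamma$ in the deadline (Theorem 5). I/O contention was left open in [1].

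**Organization.** Sec. 2 gives the model. Sec. 3 develops the technique and treats write-only tasks. Sec. 4 treats general suspension patterns and I/O contention. Sec. 5 works through the example above, and Sec. 6 concludes.

## 2. System Model

**General task model.** There are $n$ independent sporadic tasks. Task $\tau_i$ releases jobs at integer times at least $T_i$ apart, and each job is due $T_i$ after its release. Every job of $\tau_i$ passes through the same finite sequence of *phases* of positive length, called its *pattern*.

A *service phase* needs its length in service from a specified resource, on one unit of that resource at a time. A *suspension* is a pure delay. Adjacent suspensions are merged, as are adjacent phases on the same resource. Lengths are worst-case values. The scheduler acts as if they were attained and leaves unneeded service idle, so shorter phases cause no harm.

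A service phase on the CPU is a *computing phase*. Let $C_i$ be the total length of the computing phases of $\tau_i$, and let $U_i=C_i/T_i$, $U_{sum}=\sum_iU_i$ and $U_{max}=\max_iU_i$. We omit the index $i$ when discussing one task.

**Write-only task model.** A write-only task has pattern $(C_{i,1},W_i,C_{i,2})$: a computing phase, a suspension, and a computing phase. We set $\delta_i=W_i/\min\{C_{i,1},C_{i,2}\}$. In [1], the denominator is $C_{i,1}$.

**Platform.** Resource $r$ has $m_r$ identical units. Except in Theorem 1 and Sec. 4.2, the only resource is the CPU, with $m$ processors, and every task suspends at least once. Preemption and migration are free. Unlike in [1], they may occur at non-integer times, finitely often in any bounded interval. An *online* scheduler knows the task parameters but learns of a release only when it occurs.

**Definition 1.** A *trajectory of length $T$* assigns to each service phase a right-continuous step function $[0,T)\to[0,1]$, its *rate*, whose integral is the length of the phase. The phases must be served in order, and each suspension must fit in the corresponding gap.

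A *gap* is the time between two consecutive service phases. If the pattern begins or ends with a suspension, the time before the first or after the last service phase, respectively, is also a gap. The *slack* of a gap is its length minus the length of its suspension, if it has one.

**Definition 2.** A *plan of length $T$* is a probability distribution on finitely many trajectories of length $T$. It has *load* $w=(w_r)$ if at every time the expected rate on each resource $r$ is at most $w_r$. A plan that uses only the CPU is *flat* if it has load $C/T$. Its expected rate then equals $C/T$ at all times.

Plans are only a tool for the construction; our scheduler uses no randomness. We use two operations on them.

- *Stretching* by $\sigma\ge1$ replaces each rate $x(t)$ by $x(t/\sigma)/\sigma$. It multiplies the length and all gaps by $\sigma$ and divides the load by $\sigma$.
- *Averaging* over disjoint slots of length $s$ replaces each phase's rate on each slot by its mean over that slot. It preserves the load and shortens each gap by at most $2s$. It therefore yields a plan if all slacks are at least $2s$. No slot is then shared by two phases.

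**Definition 3.** The *critical period* $T^*$ of a task is the infimum of the lengths of its flat plans, or $\infty$ if there are none.

By stretching, a flat plan exists for every length greater than $T^*$.

**Definition 4.** Let $0<\eta\le1/2$. A plan is *$\eta$-robust* if there is an interval $[t_0,t_0+L)\subseteq[0,T)$ with $L>0$, its *core*, such that:

- (R1) all trajectories agree outside $[t_0+\eta L,\ t_0+L-\eta L)$;
- (R2) all rates are at most $1-\eta$;
- (R3) all slacks are at least $2\eta L$.

## 3. Supporting Write-only Applications

The analysis in [1] compares GEDF with the processor-share schedule, which runs each job at rate $U_i$ and ignores suspensions. A flat plan respects suspensions and matches that schedule in expectation. We first turn robust plans into an actual schedule. We then construct such plans and prove the lower bounds.

### 3.1 Plan-based Scheduling Technique

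The first lemma is a standard form of iterated rounding [14, 15].

**Lemma 1.** *For each $j$ in a finite set, let finitely many nonnegative vectors $v_{j,\theta}$ of $\ell_1$-norm at most $\Gamma$ be given, with probabilities $p_{j,\theta}$ satisfying $\sum_\theta p_{j,\theta}=1$. One can choose one vector for each $j$ so that their sum differs from $\sum_{j,\theta}p_{j,\theta}v_{j,\theta}$ by at most $2\Gamma$ in every coordinate.*

*Proof.* Call a variable $p_{j,\theta}$ floating if it lies in $(0,1)$, and suppose $f>0$ variables are floating. At most $f/2$ indices $j$ have a floating variable. Call a coordinate heavy if the vectors of the floating variables sum to more than $2\Gamma$ in it. Fewer than $f/2$ coordinates are heavy.

Hence some nonzero change of the floating variables preserves every sum $\sum_\theta p_{j,\theta}$ and every heavy coordinate of $\sum p_{j,\theta}v_{j,\theta}$. Move in that direction until a variable reaches 0 or 1, and repeat. A coordinate does not change while it is heavy, and it changes by at most $2\Gamma$ in total afterwards. ∎

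Lemma 1 will bound the rounding error at each time scale. Errors at different scales can still add up. The next lemma removes this accumulation by letting each scale draw its excess unevenly within each of its slots. Write $D^+=\max\{D,0\}$ and $D^-=\max\{-D,0\}$.

**Lemma 2.** *Let $\mathcal P_1,\dots,\mathcal P_\Lambda$ be partitions of time into intervals, called slots, each partition refining the previous one. Let $D_\ell$ be a function that is constant on the slots of $\mathcal P_\ell$, with $|D_\ell|\le\Delta$. For $\ell\ge2$, suppose $D_\ell$ has integral zero on each slot of $\mathcal P_{\ell-1}$. Let $\Delta>0$, $0<\eta\le1/2$ and $K=2\Delta/\eta$. Then there are values $z_\ell(t)$, computed from $D_1(t),\dots,D_\Lambda(t)$ alone, such that:*

- *(a) $0\le z_\ell(t)\le D_\ell^+(t)/(1-\eta)$;*
- *(b) the mean of $z_\ell$ over each slot of $\mathcal P_\ell$ is the value of $D_\ell^+$ on that slot;*
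- *(c) $\sum_\ell\big(z_\ell(t)-D_\ell^-(t)\big)\le K$ for every $t$.*

*Proof.* Fix $t$. We maintain accounts, each either open or closed. Initially there is only account 0, which has value $K$ and never closes. For $\ell=1,\dots,\Lambda$, step $\ell$ is as follows.

1. Let $Q_\ell$ be the total value of the open accounts. Multiply every open account by $f_\ell=1-D_\ell(t)/Q_\ell$.
2. Open account $\ell$ with value $D_\ell^+(t)$.
3. Close every open account $i\ge1$ for which $f_if_{i+1}\cdots f_\ell\ge1$.

A closed account keeps its value. Let $z_\ell(t)$ be the final value of account $\ell$.

We first show by induction that $Q_\ell\ge K$ for all $\ell$. We have $Q_1=K$. Assume the claim up to $\ell$, so that $f_1,\dots,f_\ell\in[1-\eta/2,\,1+\eta/2]$. Put $P_j=f_1\cdots f_j$ and $P_0=1$. Account $i$ closes at the first step $j\ge i$ with $P_j\ge P_{i-1}$.

**Case 1: no account closes in step $\ell$.** Then $f_\ell<1$, so $D_\ell(t)>0$. Hence $Q_{\ell+1}=Q_\ell-D_\ell(t)+D_\ell^+(t)=Q_\ell$.

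**Case 2: some account closes in step $\ell$.** Let $i$ be the smallest such index. Then
$$P_j<P_{i-1}\le P_\ell\qquad(i\le j<\ell).$$
Every account $i'$ with $i<i'\le\ell$ has $P_{i'-1}<P_\ell$, so it is closed by now. An account $i'\ge1$ that was open just before step $i$ has $P_{i'-1}>P_{i-1}$, so it did not close in steps $i,\dots,\ell-1$. By the choice of $i$, it does not close in step $\ell$ either. The open accounts are therefore exactly those that were open just before step $i$, and
$$Q_{\ell+1}=Q_i\,P_\ell/P_{i-1}\ge Q_i\ge K.$$

This proves the claim. In particular, no account is ever negative.

For (a), let $\ell$ be the step in which account $i$ closes, or $\Lambda$ if it stays open. Then $z_i=D_i^+f_{i+1}\cdots f_\ell$. If $\ell=i$, this is $D_i^+$. If $\ell>i$, then $f_i\cdots f_{\ell-1}<1$, and so
$$f_{i+1}\cdots f_\ell<\frac{f_\ell}{f_i}\le\frac{1+\eta/2}{1-\eta/2}\le\frac1{1-\eta}.$$

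For (b), step $j>i$ changes account $i$ by $D_j(t)$ times a coefficient that depends only on $D_1(t),\dots,D_{j-1}(t)$. This coefficient is constant on each slot of $\mathcal P_{j-1}$, where $D_j$ has integral zero. A slot of $\mathcal P_i$ is a union of such slots. So no later step changes the mean of account $i$ over that slot.

For (c), step $\ell$ changes the total of all accounts by $-D_\ell+D_\ell^+=D_\ell^-$. The final total is $K+\sum_\ell D_\ell^-$, and account 0 is nonnegative. ∎

The two lemmas give the following scheduler.

**Theorem 1.** *Suppose each task $\tau_i$ uses at most $d$ resources and has an $\eta$-robust plan of length $T_i$ and load $(w_{i,r})$. Let $w_r^{max}=\max_iw_{i,r}$ and $h=\lceil\log_2(6/\eta)\rceil$. A deterministic online scheduler meets all deadlines if, for every resource $r$,*
$$\sum_iw_{i,r}\le m_r-\frac{32dh}{\eta^3}\,w_r^{max}.\tag{1}$$

*Proof.* Ignore resources that no task uses. Translate each job's plan to its release time.

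**Step 1: levels and towers.** For a job whose core has length $L$, let $s=2^e$, with $e\in\mathbb Z$, satisfy $\eta L/2<s\le\eta L$. Put $F=2^hs$, so $F>3L$. Fix $E$ with $2^E\ge F$ for all tasks.

The number $2^E/(3F)$ is at distance $1/3$ from the integers. So points of the grids $F\mathbb Z$ and $2^E/3+F\mathbb Z$ are at least $F/3$ apart, and the core cannot contain points of both. Choose $o\in\{0,2^E/3\}$ so that the core lies in one cell of $o+F\mathbb Z$.

Assign the job to *level* $(o,e)$. The *slots* of this level are the cells of $o+s\mathbb Z$, and its *frames* are the cells of $o+F\mathbb Z$. Levels with the same $o$ and the same value of $e$ modulo $h$ form a *tower*. We include all $e$, used or not, in the finite range spanned by the tasks. There are at most $2h$ towers. Within a tower, the frames of one level are the slots of the next coarser level.

**Step 2: averaging.** The *inner slots* of a job are the slots of its level that lie inside its core. There are fewer than $2/\eta$ of them, and they cover the interval in (R1). Average the plan over them, which (R3) permits. The load and (R2) are preserved.

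The trajectories of the job agree outside its inner slots. Hence they all use the same amount of resource $r$ within those slots. This amount equals its expectation, so it is at most $w_{i,r}L$.

**Step 3: choosing trajectories.** A *batch* consists of the jobs of one level with the same first inner slot. When that slot begins, all jobs of the batch have been released, and no choice has yet been needed for them.

Represent a trajectory by its rates on the inner slots, with one coordinate for each resource and slot, dividing rates on resource $r$ by $w_r^{max}$. By Step 2, this vector has $\ell_1$-norm at most $dL/s<2d/\eta$. At the start of the batch's first inner slot, use Lemma 1 to choose one trajectory for each job.

Fix a resource $r$. For level $\ell$, let $D_\ell(t)$ be the sum, over its jobs, of the chosen rate minus the expected rate. Fewer than $2/\eta$ batches contribute in any slot. Therefore
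$$|D_\ell|\le\Delta:=8d\,w_r^{max}/\eta^2.$$
The function $D_\ell$ is constant on each slot and is known when the slot begins. Each job contributes a function that has integral zero and is supported in one frame. So $D_\ell$ has integral zero on every frame, whatever the release times are.

**Step 4: sharing the reserve.** Apply Lemma 2 to each tower and each resource, ordering levels from coarse to fine. Consider a slot of level $\ell$ with $D_\ell>0$. Let $Y$ be the total chosen rate on resource $r$ of the level's jobs for which this slot is inner. Then $Y\ge D_\ell$. At time $t$ in the slot, multiply each of these rates by
$$1+\frac{z_\ell(t)-D_\ell}{Y}.$$

By Lemma 2(a), this factor lies in $[0,1/(1-\eta)]$, so by (R2) no rate exceeds 1. By Lemma 2(b), its mean over the slot is 1. Thus each job receives in each slot exactly the service that its trajectory prescribes, in the same phase. All suspensions and deadlines are respected.

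The total rate of level $\ell$ is now its expected rate plus $z_\ell-D_\ell^-$. At any time, each task has at most one job between its release and its deadline. By Lemma 2(c), the total rate on resource $r$ is at most
$$\sum_iw_{i,r}+2h\cdot\frac{2\Delta}{\eta},$$
which is at most $m_r$ by (1).

**Step 5: from rates to processors.** Cut time at integers, at slot boundaries, and at the breakpoints of the trajectories. On each resulting interval, the rates are constant and each job is served in at most one phase. The rates and the end of the interval are known at its start.

McNaughton's rule [17] schedules given amounts of work on $m_r$ units in an interval of length $I$, provided each amount is at most $I$ and their sum is at most $m_rI$. Apply it to each interval and each resource. ∎

### 3.2 Analysis for HRT Write-only Task Systems

Any relative increase in load would cost $\Omega(m)$ in total. We must therefore make plans robust while keeping them exactly flat. The next lemma does this for any number of suspensions.

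**Lemma 3.** *Let a pattern consist of computing phases $c_0,\dots,c_k$ with sum $C$, where $k\ge1$, separated by suspensions of length at least $S_{min}$. Suppose it has a flat plan of length $T^\circ$. Let $\sigma>1$ and $\nu=\sigma^{-1/2}$. Then for every $T\ge\sigma T^\circ$ it has a flat $\eta$-robust plan of length $T$, where*
$$\eta=(1-\nu)\min\Big\{\frac{c_0}C,\ \frac{c_k}C,\ \frac{\nu S_{min}}{2T^\circ}\Big\}.$$

*Proof.* Stretch the plan by $\rho=T/T^\circ$, and let $U=C/T$. All rates are now at most $\nu^2$. Let $\mu_j(t)$ be the expected rate of phase $j$, so that $\sum_j\mu_j=U$. Put $\lambda_0=\lambda_k=\nu$, and $\lambda_j=1$ for the other phases. Define a new clock
$$\varphi(t)=\frac1U\int_0^t\sum_j\lambda_j\mu_j(u)\,du,\qquad\text{so that }\nu\le\varphi'\le1.$$

If phase $j$ had rate $x$ at time $t$, give it rate $\lambda_jx/\varphi'(t)$ at time $\varphi(t)$. Phase $j$ now receives $\lambda_jc_j$ service. The expected total rate is still $U$, and all rates are at most $\nu$. Supply the missing $(1-\nu)c_0$ at constant rate $U$ before this plan, and the missing $(1-\nu)c_k$ at rate $U$ after it. The result has length $T$ and expected rate $U$ throughout.

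Take $[0,T)$ as the core. Both added intervals have length at least $\eta T$, which gives (R1). Since $\nu\le1-\eta$, (R2) holds. The gap for a suspension of length $S$ has length at least $\nu\rho S$. Since $\nu^2\rho\ge1$, its slack is at least $\nu(1-\nu)\rho S\ge2\eta T$, which gives (R3). ∎

We also use *padding*. Given a flat plan with expected rate $U$, we may lengthen the first or last computing phase and serve the extra work at constant rate $U$ before or after the plan. This preserves flatness and the rate $U$. It also preserves $\eta$-robustness, with the same core.

**Lemma 4.** *A write-only task satisfies $C(1+\delta)\le T^*\le C(1+\lceil\delta\rceil)$.*

*Proof.* Write the pattern as $(C_1,W,C_2)$. Only the first phase can be served during $[0,C_1+W)$. A flat plan with expected rate $U$ therefore has $U(C_1+W)\le C_1$. Reversing time gives $U(C_2+W)\le C_2$. Hence $1/U\ge1+\delta$.

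For the upper bound, let $q=1+\lceil\delta\rceil$ and $c=W/(q-1)\le\min\{C_1,C_2\}$. Consider the pattern $(c,W,c)$. Choose $\theta$ uniformly from $\{0,\dots,q-1\}$, and run the two phases at rate 1 in
$$[\theta c,(\theta+1)c)\quad\text{and}\quad[(q+\theta)c,(q+\theta+1)c).$$
The gap is $W$, and the plan is flat with length $2qc$ and expected rate $1/q$. Pad it to $(C_1,W,C_2)$. ∎

The value of $\eta$ in Lemma 3 depends on the pattern. For write-only tasks this dependence can be removed.

**Lemma 5.** *For every $\gamma\in(0,1]$ there is an $\eta>0$ such that every write-only task with $T\ge(1+\gamma)T^*$ has a flat $\eta$-robust plan of length $T$. If $T\ge(1+\gamma)C(1+\lceil\delta\rceil)$, one can take $\eta=\gamma/40$.*

*Proof.* We begin with the second statement. Apply Lemma 3 to the plan for $(c,W,c)$ in Lemma 4, with $\sigma=1+\gamma$ and target length $2c/U\ge\sigma\cdot2qc$. We obtain
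$$\eta=\nu(1-\nu)\frac{q-1}{4q}\ge\frac{\sqrt{1+\gamma}-1}{8(1+\gamma)}\ge\frac\gamma{40}.$$
Then pad to $(C_1,W,C_2)$.

For the first statement, rescale time so that $W=1$. Put $y=1/U$ and $\sigma=(1+\gamma)^{1/4}$.

**Case 1: $(\sigma^3-1)(1+\delta)\ge1$.** By Lemma 4,
$$y\ge\sigma^4(1+\delta)\ge\sigma(2+\delta)\ge\sigma(1+\lceil\delta\rceil).$$
The second statement applies with $\sigma-1$ in place of $\gamma$.

**Case 2: $(\sigma^3-1)(1+\delta)<1$.** Then $C_1,C_2>\sigma^3-1$. Call a triple $(a,b,u)$ *flat* if the pattern $(a,1,b)$ has a flat plan with expected rate $1/u$. By padding and stretching, increasing any coordinate keeps a triple flat. Dividing all rates by $\sigma$ shows that $(a/\sigma,b/\sigma,\sigma u)$ is flat whenever $(a,b,u)$ is.

Since $y/\sigma^3>T^*/C$, the triple $(C_1,C_2,y/\sigma^3)$ is flat. Hence so is $(C_1/\sigma,C_2/\sigma,y/\sigma^2)$. Round each coordinate up to an integer power of $\sigma$. The result is a flat triple that is coordinatewise at most $(C_1,C_2,y/\sigma)$.

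This triple belongs to the set $\mathcal F$ of all flat triples $(a,b,u)$ of powers of $\sigma$ with $a,b\ge(\sigma^3-1)/\sigma$ and $u\ge1$. The set $\mathcal F$ depends only on $\gamma$. Dickson's lemma [18] states that every subset of $\mathbb N^3$ has finitely many coordinatewise minimal elements. So $\mathcal F$ has finitely many minimal elements, and one of them, $(a,b,u)$, is at most $(C_1,C_2,y/\sigma)$.

Apply Lemma 3 to $(a,1,b)$ with $T^\circ=u(a+b)$ and target length $y(a+b)\ge\sigma T^\circ$, and pad. The resulting $\eta$ depends only on $\sigma$ and $(a,b,u)$. Take the smallest of these finitely many values and the value from Case 1. ∎

Theorem 1 and Lemma 5 give the main schedulability test.

**Theorem 2.** *For every $\gamma\in(0,1]$ there is a constant $\kappa(\gamma)$ with the following property. Any write-only task system with $T_i\ge(1+\gamma)T_i^*$ for all $i$ and*
$$U_{sum}\le m-\kappa(\gamma)\,U_{max}$$
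*is schedulable on $m$ processors by a deterministic online scheduler. If $(1+\gamma)U_i(1+\lceil\delta_i\rceil)\le1$ for all $i$, the constant can be taken to be*
$$\kappa_0(\gamma)=32\,(40/\gamma)^3\lceil\log_2(240/\gamma)\rceil.$$

**Compared to the test of Tong and Liu.** Their test requires $U_i(1+W_i/C_{i,1})<1$ for each task and loses $\max_i\{(m-1)U_i+mU_iW_i/C_{i,1}\}$. When $\delta_i$ is an integer, Lemma 4 shows that $T_i>T_i^*$ holds exactly when their per-task condition holds both for the task and for its time reversal. Under these two conditions with a fixed margin, Theorem 2 removes the factor $m$ from the entire loss.

### 3.3 Lower Bounds

**Theorem 3.** *The following hold even for schedulers that know all release times.*

- *(a) Let a task that uses only the CPU, with any pattern, have $T<T^*$. There is an $\varepsilon>0$ such that, for all $N$ and $m$, a system of $N$ copies of it is infeasible on $m$ processors if $U_{sum}>(1-\varepsilon)m$.*
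- *(b) For every $m$ and every $u\in(0,1/8]$, there is an infeasible write-only system with $T_i\ge2T_i^*$ for all $i$, $U_{max}=u$ and $U_{sum}=m-u/8$.*

*Proof.* (a) Suppose $N$ jobs released together can be scheduled on $m$ processors. Choosing one of them uniformly gives a plan of length $T$ and load $m/N$. So if the claim fails, there are plans of length $T$ with loads tending to $U$.

Choose $\sigma>1$ with $\sigma T<T^*$, and stretch these plans by $\sigma$. Every slack is now at least $(\sigma-1)S_{min}$, where $S_{min}$ is the shortest suspension. Average the plans over one fixed partition of $[0,\sigma T)$ into equal slots of length at most $(\sigma-1)S_{min}/2$.

Let $X$ be the set of rate vectors of trajectories whose phase rates are constant on these slots. It is a finite union of polytopes, one for each admissible assignment of slot ranges to phases. Its convex hull is therefore compact. Passing to a limit, the hull contains a vector with all coordinates at most $U/\sigma$. This is a flat plan of length $\sigma T<T^*$, a contradiction.

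(b) Give every task two equal computing phases, a write of length $T_i/8$, and utilization at most $u$. Then $\delta_i=1/(4U_i)$, and Lemma 4 gives $T_i^*/T_i\le2U_i+1/4\le1/2$. Let $\tau_1$ have utilization $u$ and a large integer period $T$. Let the other tasks have period 1 and total utilization $U_{sum}-u$. Release all tasks periodically from time 0.

The work due by time $T$ is $U_{sum}T$. While $\tau_1$ is suspended, at most $T/8+2$ jobs of each other task can run. Feasibility would require
$$U_{sum}T\le\tfrac78mT+(U_{sum}-u)(T/8+2).$$
This implies $U_{sum}\le m-u/7+16m/(7T)$, which is false for large $T$. ∎

## 4. Supporting General Read-write Applications

### 4.1 Several Suspensions

We now allow any number of reads and writes, each modeled as a suspension. For a pattern that begins and ends with computation, we use the notation of Lemma 3. We let $\delta$ be the largest ratio of a suspension to an adjacent computing phase.

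**Theorem 4.** *A task has $T^*<\infty$ if and only if its pattern begins and ends with a computing phase. Let $\gamma,\beta\in(0,1]$. A system of such tasks with $U_{sum}\le m-\kappa U_{max}$ is schedulable by a deterministic online scheduler in each of the following cases.*

- *(a) Every task has $T\ge(1+\gamma)T^*$ and $\min\{c_0/C,\ c_k/C,\ S_{min}/T^*\}\ge\beta$. Here $\kappa$ depends only on $\gamma$ and $\beta$.*
- *(b) Every task has $(1+\gamma)U(1+\lceil2\delta\rceil)\le1$. Here $\kappa=\kappa_0(\gamma)$, for any number of phases.*

*Proof.* If a pattern begins or ends with a suspension, every plan has expected rate zero on some interval. So no plan is flat.

Otherwise, split each interior computing phase in half. This cuts the job into write-only pieces, each with ratio at most $2\delta$. By Lemma 4, all pieces have flat plans with a common expected rate. Concatenating these plans shows that $T^*<\infty$.

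For (a), apply Lemma 3 with $\sigma=\sqrt{1+\gamma}$ and $T^\circ=\sigma T^*$. It gives $\eta\ge\nu(1-\nu)\beta/(2\sigma)$. Then apply Theorem 1.

For (b), give the pieces consecutive windows, each of length equal to its computation divided by $U$. By Lemma 5, each piece has a flat $(\gamma/40)$-robust plan of load $U$ in its window. The proof of Theorem 1 applies with pieces in place of jobs. Indeed, only finitely many plans occur, each task has one active piece at a time, and the start times of all pieces of a job are known at its release. ∎

Together with Theorem 3(a), this shows that $T^*$ separates constant loss from linear loss for every fixed pattern.

### 4.2 I/O Contention

When devices are contended, reads and writes become service phases on device resources. For example, a read-write task has a device phase, a computing phase and another device phase. We keep the phases in their given order, and do not move I/O into neighboring jobs as [1] does.

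Suppose $N$ simultaneous jobs of one task can be completed in time $T'$ on $m'_r$ units of each resource $r$. Then the task has a plan of length $T'$ and load $(m'_r/N)$. The next theorem shows that such loads, found for each task separately, can be added.

**Theorem 5.** *For all $k$ and $\gamma\in(0,1]$ there is a constant $\kappa$ with the following property. Suppose each $\tau_i$ has at most $k$ service phases and a plan of length $T_i/(1+\gamma)$ with load $(w_{i,r})$. A deterministic online scheduler meets all deadlines if*
$$\sum_iw_{i,r}\le m_r-\kappa\,w_r^{max}\quad\text{for every resource }r.$$
*Conversely, let $w\ge0$ and $K\ge0$ be such that $N$ copies of a task are feasible whenever $Nw_r\le m_r-K$ for all $r$. Then the task has plans of length $T$ with loads arbitrarily close to $w$.*

*Proof.* Fix a task and set
$$\sigma=1+\gamma/3,\qquad b=\lceil12k/\gamma\rceil,\qquad \eta=\frac{\gamma}{3(4k+b+2)},\qquad g=\eta T.$$
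Stretch its plan by $\sigma$. The load becomes $w/\sigma$, and all rates are at most $1/\sigma\le1-\eta$. The length is at most $(1-\gamma/3)T=T-(4k+b+2)g$. Now modify the plan in three steps.

1. Delay the $j$th service phase by $4jg$, for $j=1,2,\dots$.
2. Average over the cells of the grid $g\mathbb Z$.
3. Delay the whole trajectory by an independent, uniformly chosen element of $\{0,g,\dots,(b-1)g\}$.

Regarded as a plan of length $T$, the result has no service in the first or last $2g$ time units, and every slack is at least $2g$. It is therefore $\eta$-robust with core $[0,T)$.

Its expected rate at any time is the mean, over $b$ consecutive slots, of the expected rate before step 3. In the stretched plan, the service in those slots lies in an interval of length $(b+4k)g$. So the load is at most $(w/\sigma)(1+4k/b)\le w$. Apply Theorem 1 with $d=k$.

For the converse, schedule $N$ simultaneous jobs on $\lceil Nw_r+K\rceil$ units of each resource $r$. Choosing one job uniformly gives a plan with load $w_r+(K+1)/N$. ∎

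## 5. Case Study

We return to write-only tasks with pattern $(1,3,1)$ and period 10. Here $U=1/5$ and $\delta=3$. Lemma 4 gives $T^*=8$, so Theorem 2 applies with $\gamma=1/4$. It also applies when each task is rescaled in time by its own factor. The limits on the other approaches hold already for identical tasks.

| Approach | Number of tasks supported |
|---|---|
| Test of Tong and Liu [1] | $m+1$ |
| Suspension treated as computation, any scheduler | at most $2m$ |
| A fixed window for each phase | at most $3.5m$ |
| Work-conserving fixed job priorities, including GEDF | at most $4m$ |
| Theorem 2 | $5m-O(1)$ |
| Any scheduler | at most $5m$ |

**Fixed windows.** Suppose each $\tau_i$ has an integer $\theta_i$ such that its phases are confined to $[0,\theta_i)$ and $[\theta_i+3,10)$ after each release. Release the tasks so that all second windows open at the same time. Release each next job as early as possible. Then $2n$ units of work must be done in an interval of length 7, so $n\le3.5m$.

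**Fixed job priorities.** Release $4m+1$ jobs at time 0. The $4m$ jobs of highest priority fill $[0,4)$ with first phases and $[4,8)$ with second phases. The remaining job starts at time 8 and finishes at time 13.

**Below the critical period.** For the pattern $(1,5,1)$, Lemma 4 gives $T^*=12>10$. If all jobs are released at time 0, every second phase must run in $[6,10)$. So no scheduler supports more than $4m$ tasks.

## 6. Conclusion

With known phase sequences and free preemption, the utilization cost of suspensions changes sharply at a critical period. Write-only tasks whose periods exceed it by a fixed factor can be scheduled online with a loss of $O(U_{max})$ on any number of processors, and this order is optimal. Below it, a loss linear in $m$ is unavoidable. The same technique handles several suspensions per job and contended preemptive devices.

These results do not yet give a practical test. The constant $\kappa_0$ exceeds $10^7$, the general constant in Theorem 2 is not explicit, and the scheduler may preempt very often. It remains open how small the constant can be, what the loss is when $T_i=T_i^*$, and whether the bounds survive when preemptions are limited or restricted to integer times.
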